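\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm,geometry}
\usepackage[authoryear]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oR}{\overline{R}}

\begin{document}

\title{First-Order Optimal Treatment Choice with Binary Outcomes When the Modulus of Continuity and the Relevant Covariate Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study treatment choice at a covariate value from an experiment with binary outcomes. The planner knows neither the modulus of continuity of the conditional means nor which one of $M$ candidate covariates they depend on. The design is arbitrary if $M=1$. If $M\geq2$, the candidates share a list of values and are matched to units independently at random. Suppose that regret must not exceed $\eps$ when the conditional means are constant, where $\eps$ is at least an absolute constant times $(1+\log M)/\sqrt N$ and $N$ is the size of the smaller arm. We show that the smallest attainable maximum regret under any modulus is the solution $\rho$ of a Bernoulli Kullback--Leibler equation, up to a relative error that vanishes as $\rho/\eps\to\infty$, uniformly over designs and moduli. A single nearest-neighbor rule attains this bound for all moduli at once. For $M=1$, the rule is monotone in the outcomes, and for every family of moduli it attains the optimal ratio to oracle minimax regret, to first order as that ratio grows. For $M\geq2$, on a uniform grid with Lipschitz means and $\log M\leq N^{o(1)}$, every monotone rule is worse by a power of the sample size.
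\end{abstract}

\section{Introduction}

This study asks how to choose a treatment at a given covariate value when the planner does not know how treatment response varies with covariates. The minimax regret approach of \citet{manski} and \citet{stoye09,stoye12} requires a bound on this variation. For binary outcomes, \citet{ishihara} takes the conditional means to be Lipschitz with a known constant $C$. He reduces the maximum regret of a kernel rule to a two-parameter problem and selects the bandwidth accordingly. His Remark 1 leaves open how $C$ could be chosen from the data with theoretical support. In applications, $C$ is only part of what is unknown. The planner seldom knows that the modulus of continuity is linear, or which covariate should be used to measure distance.

We treat these three unknowns together. The modulus $\omega$ is unrestricted, and the conditional means depend on an unknown one of $M$ candidate covariates. The case $M=1$ is the fixed design of \citet{ishihara}. For $M\geq2$, we assume that the candidates share a list of values and are matched to units independently. Consider the rules whose regret is at most $\eps$ when the conditional means are constant, for $\eps$ not too small. We show that their best maximum regret under $\omega$ is, to first order as $\rho/\eps\to\infty$, the root $\rho$ of
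\[
I_\omega(\rho)\ =\ \log(M\rho/\eps),
\]
where $I_\omega$ is a Kullback--Leibler divergence obtained by optimizing two parameters. One rule attains this value for every $\omega$. Hence, to first order, there is no trade-off between different moduli, although they are not nested and their optimal kernels differ.

We obtain two further results. For $M=1$, we find the leading term of the price of adaptation over any family of moduli, when that price is large. We also examine whether the rule can be monotone in the outcomes, which is the property behind the reduction in \citet{ishihara}. For $M=1$, our rule is monotone. For fixed $M\geq2$, on a uniform grid with Lipschitz means, our rule has maximum regret of order $(\log n/n)^{1/3}$, whereas every monotone rule has maximum regret of order at least $n^{-1/4}$.

\citet{ik}, \citet{yata}, and \citet{mqs} study minimax regret with Gaussian signals, and \citet{isy} study minimax linear estimation with binary outcomes. Their optimality results take the parameter space as known. \citet{aks} compute estimators that adapt optimally to an unknown bias bound in a low-dimensional Gaussian model. We use their criterion in Section 3.3.

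A logarithmic cost of adaptation is familiar in pointwise estimation \citep{lepski,bl}, and our lower bound builds on the constrained-risk argument of those papers. In Gaussian white noise, \citet{cl} characterize this cost for convex classes up to constant factors, and \citet{gl} obtain rates under unknown structure. \citet{ls} and \citet{kt} find exact constants on smoothness scales indexed by a few parameters. \citet{armstrong} obtains adaptive rates for testing at a point. Our result differs in that the leading constant is exact uniformly over all moduli and designs, including designs for which the normal approximation gives the wrong constant. Enlarging a neighborhood until a sign becomes significant is an idea used in classification by \citet{bdfm} and \citet{cw}. We combine it with a blockwise likelihood ratio test in the spirit of \citet{hoeffding65}, which removes the need to choose a kernel.

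Section 2 describes the model. Section 3 states the bounds and defines the rule. Section 4 evaluates the bounds in two designs, and Section 5 concludes. The appendices contain the proofs.

\section{Settings}

An experiment has $n_1\geq1$ treated units and $n_0\geq1$ control units. Let $n\equiv n_1+n_0$ and $N\equiv\min\{n_1,n_0\}$. For each arm $d\in\{0,1\}$, fix a list of covariate values $X_{d,1},\ldots,X_{d,n_d}\in\mathbb R^{d_x}$ with $\|X_{d,1}\|\leq\cdots\leq\|X_{d,n_d}\|$. There are $M\geq1$ candidate covariates, each of which may be a vector. The planner decides for individuals whose covariates all equal $X_{d,0}\equiv0$. This point may lie outside the support of the design.

\begin{Assumption}\label{ass}
In arm $d$, candidate $k$ takes the value $X_{d,i}$ at unit $\pi^k_d(i)$, where the $\pi^k_d$ are observed, independent, uniformly distributed permutations. Let $Y^k_{d,i}$ denote the outcome of that unit. For one unknown $k^*\in\{1,\ldots,M\}$, conditionally on the permutations, the outcomes are independent and $Y^{k^*}_{d,i}\sim Ber(p_{d,i})$.
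\end{Assumption}

We maintain Assumption \ref{ass} throughout. For $M=1$, the permutations merely relabel the units, so the design is an arbitrary fixed one. For $M\geq2$, it is a Latin hypercube design.

Let $p_{d,0}$ be the success probability of treatment $d$ at the target. A \emph{modulus} is a nondecreasing subadditive function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It defines the parameter space
\[
\mathcal P(\omega)\equiv\left\{\bm p\in[0,1]^{n+2}:\ |p_{d,i}-p_{d,j}|\leq\omega(\|X_{d,i}-X_{d,j}\|)\ \text{for all $d$ and $i,j\geq0$}\right\}.
\]
The Lipschitz space of \citet{ishihara} has $\omega(s)=Cs$. The space $\mathcal P(0)$ consists of the parameters that are constant within each arm, and it is contained in every $\mathcal P(\omega)$. We write $b_{d,i}\equiv\omega(\|X_{d,i}\|)$, $G\equiv1+\log M$, and $z_+\equiv\max\{z,0\}$. The letter $K$ denotes absolute constants, which may change between occurrences. They do not depend on the design, $M$, $\omega$, or $\eps$.

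\section{Main Results}
\subsection{Regret and a lower bound}

A rule $\delta$ maps the data to a treatment probability. With $\tau(\bm p)\equiv p_{1,0}-p_{0,0}$, its maximum regret under $\omega$ is
\[
\oR(\delta,\omega)\equiv\max_{k^*}\ \sup_{\bm p\in\mathcal P(\omega)}\ \tau(\bm p)\left(1\{\tau(\bm p)\geq0\}-E_{k^*,\bm p}[\delta]\right).
\]
Let $\kl(a,m)$ be the Kullback--Leibler divergence of $Ber(a)$ from $Ber(m)$, and put $\phi(v,m)\equiv\kl(m+v,m)$. For $t\in[0,1]$, define
\begin{align}
J(x,y,m)&\equiv\sum_{i=1}^{n_1}\phi\big((x-b_{1,i})_+,m\big)+\sum_{i=1}^{n_0}\phi\big(-(y-b_{0,i})_+,m\big),\nonumber\\
I_\omega(t)&\equiv\min\{J(x,y,m):\ x,y\geq0,\ x+y=t,\ y\leq m\leq1-x\}.\label{I}
\end{align}
Thus $I_\omega(t)$ measures how closely a state with effect $t$ can imitate a state in which all success probabilities are equal. For $\eps\in(0,1]$, let
\begin{align}
\rho_\eps(\omega)&\equiv\max\Big(\{\eps\}\cup\{t\in[\eps,1]:I_\omega(t)\leq\log(Mt/\eps)\}\Big),\label{rho}\\
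\Lambda_\eps(\omega)&\equiv1+\log\{\rho_\eps(\omega)/\eps\}.\nonumber
\end{align}
The extrema are attained because $\kl$ is lower semicontinuous.

\begin{Theorem}\label{thm:lower}
Let $\eps\in(0,1]$ satisfy $\eps\geq N^{-1/2}\log M$, and let $\omega$ be any modulus. Every rule with $\oR(\delta,0)\leq\eps\Lambda_\eps(\omega)$, and in particular every rule with $\oR(\delta,0)\leq\eps$, satisfies
\[
\oR(\delta,\omega)\ \geq\ \left\{1-K\Lambda_\eps(\omega)^{-1/4}\right\}\rho_\eps(\omega).
\]
\end{Theorem}

The lower restriction on $\eps$ is void when $M=1$.

\subsection{A rule that attains the bound for every modulus}

Fix $\eps\in(0,1]$. A \emph{level} is an integer $\ell\in\{1,2,4,\ldots\}$ such that $\ell\leq N$ and $L_\ell\geq2$, where
\begin{gather*}
L_\ell\equiv\log\frac{\sqrt{G/\ell}}{\eps},\qquad B_\ell\equiv\lceil L_\ell^{2/3}\rceil,\\
c_\ell\equiv\frac{L_\ell}{L_\ell-1}\left\{L_\ell+\log M+(2B_\ell+2)\log L_\ell\right\}.
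\end{gather*}
The level plays the role of a bandwidth. Let $\bar Y_d$ be the mean of all outcomes in arm $d$. The rule $\hat\delta_\eps$ is computed as follows.

\begin{itemize}
\item[\textbf{1.}] For each candidate $k$ and level $\ell$, form the block means
\[
\bar Y^k_{d,j}\equiv\frac1\ell\sum_{i=(j-1)\ell+1}^{j\ell}Y^k_{d,i},\qquad j=1,\ldots,\min\{B_\ell,\lfloor n_d/\ell\rfloor\}.
\]
For $m,m'\in[0,1]$, set
\[
F^k_{d,\ell}(m,m')\equiv\ell\sum_j\kl\big(\max\{\bar Y^k_{d,j},m\},m\big)+\ell\sum_j\kl\big(\min\{\bar Y^k_{1-d,j},m'\},m'\big).
\]
\item[\textbf{2.}] Say that $k$ \emph{favors} treatment $d$ at level $\ell$ if
\begin{equation}
\sqrt\ell\,\big(\bar Y^k_{d,1}-\bar Y^k_{1-d,1}\big)\geq L_\ell^{1/6}\quad\text{and}\quad\min_{m\in[0,1]}F^k_{d,\ell}(m,m)>c_\ell.\label{favor}
\end{equation}
Say that it \emph{strongly favors} $d$ if, in addition, $F^k_{d,\ell}(\bar Y_d,\bar Y_{1-d})>c_\ell$.
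\item[\textbf{3.}] The \emph{direction} of $k$, if it has one, is the treatment that it favors at the smallest level at which it favors either treatment.
\item[\textbf{4.}] Find the smallest level at which some candidate strongly favors its own direction, and choose that direction, breaking ties by the index $k$. If there is no such level, choose $1\{\bar Y_1\geq\bar Y_0\}$.
\end{itemize}

The first condition in (\ref{favor}) compares the $\ell$ nearest neighbors in the two arms. The second asks a likelihood ratio test on $B_\ell$ blocks to confirm the comparison. There are enough blocks to follow the shape of any least favorable function, but too few to affect the leading term of $c_\ell$. Strong favoring asks that the evidence not be explained by the arm averages, which is all that an irrelevant candidate reflects. Since $F^k_{d,\ell}$ is nondecreasing in $m'$,
\begin{equation}
\text{if $\bar Y_d\leq\bar Y_{1-d}$, then favoring $d$ implies strongly favoring $d$.}\label{auto}
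\end{equation}

\begin{Theorem}\label{thm:upper}
For every $\eps\in(0,1]$ and every modulus $\omega$,
\[
\oR(\hat\delta_\eps,\omega)\ \leq\ \left\{1+K\Lambda_\eps(\omega)^{-1/6}\right\}\rho_\eps(\omega).
\]
\end{Theorem}

Together, the two theorems solve the constrained minimax problem to first order.

\begin{Corollary}\label{cor}
There is an absolute constant $K_0\geq1$ with the following property. Let $K_0G/\sqrt N\leq\eps\leq1$ and $\mathcal D_\eps\equiv\{\delta:\oR(\delta,0)\leq\eps\}$. Then $\hat\delta_{\eps/K_0}\in\mathcal D_\eps$, and for every modulus $\omega$,
\[
1-\frac{K}{\Lambda_\eps(\omega)^{1/4}}\ \leq\ \inf_{\delta\in\mathcal D_\eps}\frac{\oR(\delta,\omega)}{\rho_\eps(\omega)}\ \leq\ \frac{\oR(\hat\delta_{\eps/K_0},\omega)}{\rho_\eps(\omega)}\ \leq\ 1+\frac{K}{\Lambda_\eps(\omega)^{1/6}}.
\]
\end{Corollary}

The competitors in $\mathcal D_\eps$ may be randomized, may use cross-validation, and may be tailored to the true $\omega$. When $\rho_\eps(\omega)/\eps$ is large, none of this improves the leading constant. The planner therefore has to choose only the regret that is tolerable when the covariates do not matter.

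\subsection{The price of adaptation}

For $M=1$, that choice can be settled by comparison with a planner who knows $\omega$. Let $V(\omega)\equiv\inf_\delta\oR(\delta,\omega)$. For a nonempty family $\Omega$ of moduli, the price of adaptation is
\[
A(\Omega)\equiv\inf_\delta\ \sup_{\omega\in\Omega}\frac{\oR(\delta,\omega)}{V(\omega)}.
\]

\begin{Theorem}\label{thm:price}
Let $M=1$, and let $\eps\in(0,1]$ satisfy $\inf_\Omega V\leq\eps\leq30\inf_\Omega V$. The choice $\eps=N^{-1/2}$ qualifies whenever $0\in\Omega$. With $A^\circ\equiv\sup_{\omega\in\Omega}\rho_\eps(\omega)/V(\omega)$, we have $1\leq A^\circ\leq K\sqrt{1+\log N}$ and
\[
A^\circ-K(A^\circ)^{1/2}\ \leq\ A(\Omega)\ \leq\ \sup_{\omega\in\Omega}\frac{\oR(\hat\delta_\eps,\omega)}{V(\omega)}\ \leq\ A^\circ+K(A^\circ)^{2/3}.
\]
\end{Theorem}

Thus the rule with $\eps=N^{-1/2}$, which has no tuning parameter, is within a constant factor of $A(\Omega)$ for every design and every family containing $0$. The factor tends to one as $A(\Omega)$ grows. The family $\{s\mapsto Cs:C\geq0\}$ corresponds to the question in \citet[Remark 1]{ishihara}.

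\subsection{Monotone rules}

Call a rule \emph{monotone} if, for all values of the covariates, it is nondecreasing in each treated outcome and nonincreasing in each control outcome. Plug-in rules with nonnegative kernel weights that depend only on the covariates are monotone. The \emph{grid design} is the one used in \citet[Section 4]{ishihara}: $n_1=n_0=n/2$, and each list consists of equally spaced points from $-1$ to $1$.

\begin{Theorem}\label{thm:mono}
(i) If $M=1$, then $\hat\delta_\eps$ is monotone.

(ii) If $M\geq2$, the design is the grid design, and $\omega(s)=Cs$ with $C>0$, then for all $n$ above a threshold that depends only on $C$, every monotone rule satisfies
\[
\oR(\delta,\omega)\ \geq\ \frac1{16}\left(\frac{C^2}{n}\right)^{1/4}.
\]
\end{Theorem}

By part (i), the stochastic dominance argument of \citet[Theorem 1]{ishihara} applies to $\hat\delta_\eps$ when $M=1$. Given $p_{1,0}>p_{0,0}$, regret is largest at $p_{1,i}=(p_{1,0}-b_{1,i})_+$ and $p_{0,i}=\min\{p_{0,0}+b_{0,i},1\}$, and the opposite case is symmetric. The exact finite-sample maximum regret of this data-driven rule is therefore again a two-parameter maximum. Part (ii) holds even if $C$ is known. Compared with (\ref{lip}) below, it shows that monotonicity costs a power of $n$ as soon as there are two candidates.

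\begin{Remark}
The proof of Theorem \ref{thm:upper} uses only the list of values of the relevant candidate. The theorem thus remains true when the lists differ across candidates, with $\rho_\eps$ computed from the list of $k^*$. It applies, conditionally on the lists, when units are i.i.d.\ within arms and the candidates are mutually independent, with ties in distance broken at random. With different lists, the proof of Theorem \ref{thm:lower} applies after $J$ in (\ref{I}) is replaced by its maximum over the candidates.
\end{Remark}

\begin{Remark}
The bounds hold in finite samples, but the constants are not optimized and the relative errors decay only logarithmically. We do not obtain exact constants when $\rho_\eps(\omega)/\eps$ stays bounded.
\end{Remark}

\section{Examples}

First, consider the grid design with $\log M\leq n^{o(1)}$ and $\eps=n^{-1/2+o(1)}$. Let $\omega(s)=Cs^\beta$ for fixed $C>0$ and $\beta\in(0,1]$, and put $\gamma\equiv1/\beta$. Appendix 2 shows that
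\begin{equation}
\rho_\eps(\omega)\ \sim\ \left[\frac{(2C)^\gamma(\gamma+1)}{n}\left\{\frac\gamma2\log n+(\gamma+2)\log M\right\}\right]^{1/(\gamma+2)}.\label{holder}
\end{equation}
In the Lipschitz case this is
\begin{equation}
\left\{\frac{2C(\log n+6\log M)}{n}\right\}^{1/3}.\label{lip}
\end{equation}
The rule with $\eps=G/\sqrt N$ attains (\ref{holder}) for all $(C,\beta)$. By Theorem \ref{thm:lower}, no sequence of rules with $\oR(\delta,0)\leq n^{-1/2+o(1)}$ has a smaller leading constant at even one pair $(C,\beta)$.

Second, the Bernoulli divergence cannot be replaced by its normal approximation. Let $M=1$, $n_1=n_0=N$, $\eps=N^{-1/2}$, and $\omega(s)=s$. In each arm, place $\lceil a\log N\rceil$ units at the target and the others at distance one, where $a>1/(4\log2)$. The function $J$ is convex and invariant under $(x,y,m)\mapsto(y,x,1-m)$, so
\[
I_\omega(t)=2\lceil a\log N\rceil\,\kl\big((1+t)/2,\,1/2\big).
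\]
Hence $\rho_\eps(\omega)$ converges to the positive root of $\kl((1+t)/2,1/2)=1/(4a)$. The divergence of normal outcomes with variance $1/4$ would give the strictly larger root $(2a)^{-1/2}$.

\section{Conclusion}

We characterized to first order the regret that is attainable when the modulus of continuity and the relevant covariate are unknown, and we gave one rule that attains it for all moduli. With a single covariate, this holds for every design and the rule is monotone. With several independently matched candidates, monotone rules can lose a power of the sample size. Dependent candidates and smoothness of order greater than one are not covered by our analysis.

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix 1: Proofs of the Theorems and Lemmas}

We use the following known facts.
\begin{itemize}
\item[(F1)] The function $\kl$ is jointly convex, and $2v^2\leq\phi(v,m)\leq v^2/\{m(1-m)\}$. By Pinsker's inequality, two laws with divergence at most $1/2$ are within $1/2$ in total variation. If they belong to states with effects $s$ and $-s$, every rule therefore has regret at least $s/4$ in one of them.
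\item[(F2)] \citep[Theorems 1, 2, and 4]{hoeffding63} Let $\bar Y$ be the mean of $\ell$ independent variables in $[0,1]$, or of $\ell$ draws without replacement from a list of numbers in $[0,1]$. Then $P(\bar Y\geq a)\leq\exp\{-\ell\,\kl(a,E\bar Y)\}$ for $a\geq E\bar Y$, and likewise for the lower tail. The difference of two independent such means falls below its expectation by $s\geq0$ or more with probability at most $e^{-\ell s^2}$.
\item[(F3)] \citep{jp} A uniform random permutation of a list of numbers is negatively associated. Consequently, $E\prod_jf_j\leq\prod_jEf_j$ for nonnegative functions $f_j$ of disjoint sets of coordinates that are all nondecreasing or all nonincreasing.
\end{itemize}
Also, $|b_{d,i}-b_{d,j}|\leq\omega(\|X_{d,i}-X_{d,j}\|)$ by monotonicity and subadditivity. Hence a vector in $[0,1]^{n+2}$ belongs to $\mathcal P(\omega)$ if, in each arm, it is a $1$-Lipschitz function of $b_{d,i}$.

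\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $t=\rho_\eps(\omega)$, $L=\log(t/\eps)$, and $H=L+\log M$. By enlarging $K$, we may assume that $L$ exceeds any given absolute constant. Put $\lambda=L^{-1/4}$. There is $(x,y,m)$ as in (\ref{I}) with $J(x,y,m)\leq H$. For $i\geq0$, define
\begin{align*}
q_1&=(1-\lambda)m+\lambda(1/2-t/4),& v_{1,i}&=(1-\lambda)(x-\lambda t-b_{1,i})_+,\\
q_0&=(1-\lambda)m+\lambda(1/2+t/4),& v_{0,i}&=-(1-\lambda)(y-\lambda t-b_{0,i})_+,
\end{align*}
and $p_{d,i}=q_d+v_{d,i}$. Then $\bm p\in\mathcal P(\omega)$ and $\tau(\bm p)\geq(1-4\lambda)t$. By concavity, $\sigma_d^2\equiv q_d(1-q_d)\geq3\lambda/16$. Joint convexity gives the first inequality below. The second follows from $(z-a)_+\leq z_+^2/(4a)$ and (F1). Summing over both arms and $i\geq1$,
\begin{equation}
\sum\kl(p_{d,i},q_d)\leq(1-\lambda)H,\qquad\sum|v_{d,i}|\leq\frac{H}{8\lambda t}.\label{A1}
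\end{equation}

Let $Q$ be the law of the data under the constant parameter $(q_1,q_0)$, whose effect is $-\lambda t/2$. The assumption on $\oR(\delta,0)$ gives
\begin{equation}
E_Q[\delta]\leq2(1+L)e^{-L}/\lambda.\label{A2}
\end{equation}
Let $P_k$ be the law under $\bm p$ with $k^*=k$, and let $Z_k=dP_k/dQ$. Under $P_k$, $\log Z_k$ is a sum of independent terms, and its mean is at most $(1-\lambda)H$. Since $z\log^2z\leq(z-1)^2$ for $z\geq0$, its variance is at most $\sum v_{d,i}^2/\sigma_d^2\leq3H/\lambda$, by (F1) and (\ref{A1}). Put $w=e^{(1-\lambda/2)L}$. Chebyshev's inequality yields
\begin{equation}
P_k(Z_k>Mw)\leq P_k\big(\log Z_k>(1-\lambda/2)H\big)\leq\frac{12}{\lambda^3H}\leq12\lambda.\label{A3}
\end{equation}

Suppose that $M\geq2$ and $k'\neq k$. Integrating out the outcomes leaves a uniform permutation $\pi_d$ in each arm. By (F3) and (\ref{A1}),
\begin{align*}
E_{P_k}[Z_{k'}]=E_Q[Z_kZ_{k'}]&=\prod_dE\prod_i\left(1+\frac{|v_{d,i}||v_{d,\pi_d(i)}|}{\sigma_d^2}\right)\\
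&\leq\exp\left\{\sum_d\frac{(\sum_i|v_{d,i}|)^2}{n_d\sigma_d^2}\right\}\leq\exp\left\{\frac{H^2}{12\lambda^3Nt^2}\right\}.
\end{align*}
Here $Nt^2\geq e^{2L}(\log M)^2$ and $H/\log M\leq1+L/\log2$, so the last expression is at most $e$ for large $L$. Let $\bar Z=M^{-1}\sum_kZ_k$. Markov's inequality and (\ref{A3}) give $P_k(\bar Z>2w)\leq12\lambda+e/w$ for every $k$. This also holds if $M=1$. Using (\ref{A2}),
\[
\frac1M\sum_kE_{P_k}[\delta]=E_Q[\bar Z\delta]\leq2wE_Q[\delta]+12\lambda+e/w\leq13\lambda
\]
for large $L$. For some $k$, the regret under $P_k$ is thus at least $(1-4\lambda)(1-13\lambda)t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $u_0$ be a sufficiently large absolute constant, and set
\[
r=\max\{\rho_\eps(\omega),\eps e^{u_0^6}\},\quad u^6=\log(r/\eps),\quad H=u^6+\log M,\quad t=(1+17/u)r.
\]
We prove that
\begin{equation}
\oR(\hat\delta_\eps,\omega)\leq(1+25/u)r.\label{goal}
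\end{equation}
This gives the theorem directly if $r=\rho_\eps(\omega)$. Otherwise both $r/\rho_\eps(\omega)$ and $\Lambda_\eps(\omega)$ are bounded, and the theorem again follows. If $t>1-1/u$, the right side of (\ref{goal}) exceeds one. We therefore assume $t\leq1-1/u$.

\medskip\noindent\textit{Step 1: A reference level.}
Let $\ell^*$ be the power of two with $H/u^2\leq\ell^*r^2<2H/u^2$. Since $G\leq H\leq Gu^6$, we have $|L_{\ell^*}-u^6|\leq K\log u$. For large $u_0$, it follows that $L_{\ell^*}\geq2$ and
\begin{equation}
\ell^*\geq u^4/r^2,\qquad\tfrac34u^4\leq B_{\ell^*}\leq2u^4,\qquad c_{\ell^*}<(1+1/u)H.\label{par}
\end{equation}
By (\ref{rho}), $I_\omega(r')>H$ for $r<r'\leq t$. Lemma \ref{lem:I}(i) then gives $I_\omega(t)\geq(1+17/u)H$. Since $t^2\leq2r^2$, we have $4\ell^*t^2/(1-t)\leq16H/u$. Lemma \ref{lem:I}(ii) now shows that
\begin{equation}
\sum_{i\geq\ell^*}\phi\big((x-b_{1,i})_+,m_1\big)+\sum_{i\geq\ell^*}\phi\big(-(y-b_{0,i})_+,m_0\big)>c_{\ell^*}\label{trim}
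\end{equation}
whenever $x,y\geq0$, $x+y=t$, and $y\leq m_0\leq m_1\leq1-x$. Set $b_{d,i}=\infty$ for $i>n_d$. We must have
\begin{equation}
b_{1,\ell^*}+b_{0,\ell^*}<t,\label{bias}
\end{equation}
because otherwise we could take $x\leq b_{1,\ell^*}$ and $y\leq b_{0,\ell^*}$ and make the left side of (\ref{trim}) zero. In particular, $\ell^*\leq N$, so $\ell^*$ is a level.

Fix $k^*$ and $\bm p\in\mathcal P(\omega)$. Regret is at most $|\tau(\bm p)|$, and the argument below is symmetric in the arms. It therefore suffices to consider
\[
\tau(\bm p)=t+\Delta,\qquad\Delta\geq8r/u.
\]
Then $\tau(\bm p)\leq u\Delta$, and (\ref{goal}) will follow from
\begin{equation}
\Delta\,P(\hat\delta_\eps=0)\leq Kr/u^2.\label{goal2}
\end{equation}

\medskip\noindent\textit{Step 2: The relevant candidate favors treatment 1.}
Let $\ell^\circ$ be the smallest level $\ell$ such that $\ell=\ell^*$ or $\ell\Delta^2>32c_\ell$. In this step $\ell=\ell^\circ$, and we omit the superscript $k^*$. Let $\mathcal E$ be the event that every treated block mean is at least its expectation minus $\Delta/8$, and every control block mean is at most its expectation plus $\Delta/8$. Suppose that $\mathcal E$ occurs.

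By (\ref{bias}), $\bar Y_{1,1}-\bar Y_{0,1}\geq3\Delta/4$. Either $\ell\Delta^2>32L_\ell$, or $\ell=\ell^*$ and $\ell\Delta^2\geq64H/u^4\geq64u^2$. In both cases the first condition in (\ref{favor}) holds for $d=1$. We claim that
\begin{equation}
F_{1,\ell}(m_1,m_0)>c_\ell\quad\text{whenever }0\leq m_1-m_0\leq\Delta/2.\label{claim}
\end{equation}
The numbers $p_{1,0}-\Delta/4-m_1$ and $m_0-p_{0,0}-\Delta/4$ sum to at least $t$. Choose $x,y\geq0$ with $x+y=t$ that are bounded by their respective positive parts. Then $y\leq m_0\leq m_1\leq1-x$. Call treated block $j$ \emph{active} if $b_{1,j\ell}<x$, and control block $j$ active if $b_{0,j\ell}<y$. Active blocks satisfy, respectively,
\begin{equation}
\bar Y_{1,j}-m_1\geq x-b_{1,j\ell}+\Delta/8,\qquad m_0-\bar Y_{0,j}\geq y-b_{0,j\ell}+\Delta/8.\label{active}
\end{equation}
By (F1), each contributes at least $\ell\Delta^2/32$ to $F_{1,\ell}(m_1,m_0)$. By (\ref{bias}), the first block of some arm is active. This proves (\ref{claim}) if $\ell\Delta^2>32c_\ell$.

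Now let $\ell=\ell^*$. If one arm has $B_\ell$ active blocks, their total contribution is at least $3H/2>c_\ell$ by (\ref{par}). Otherwise, take any $i\geq\ell$ with $b_{1,i}<x$. The index $j=\lfloor i/\ell\rfloor$ is then less than $B_\ell$, so block $j$ is used by the rule and is active. By (\ref{active}), $\kl(\bar Y_{1,j},m_1)\geq\phi(x-b_{1,i},m_1)$. At most $\ell$ indices $i$ give the same $j$, and the same reasoning applies to the controls. Thus $F_{1,\ell}(m_1,m_0)$ is at least the left side of (\ref{trim}), which proves (\ref{claim}).

Hence, on $\mathcal E$, candidate $k^*$ favors treatment 1 at level $\ell^\circ$. By (\ref{auto}) and (\ref{claim}), it does so strongly if $\bar Y_1-\bar Y_0\leq\Delta/2$.

\medskip\noindent\textit{Step 3: The possible errors.}
The rule chooses 1 unless one of the following events occurs:
\begin{itemize}
\item[(a)] $\mathcal E$ fails;
\item[(b)] $k^*$ favors 0 at some level $\ell\leq\ell^\circ$;
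\item[(c)] some $k\neq k^*$ strongly favors 0 at some level $\ell\leq\ell^\circ$;
\item[(d)] $\bar Y_1-\bar Y_0>\Delta/2$, and some $k\neq k^*$ strongly favors 0 at some level.
\end{itemize}
Indeed, if none occurs, the direction of $k^*$ is 1. If $\bar Y_1-\bar Y_0\leq\Delta/2$, the algorithm stops by level $\ell^\circ$ and selects 1. Otherwise no candidate can make it select 0, and its default is also 1.

\medskip\noindent\textit{Step 4: Their probabilities.}
Put $\alpha_\ell=e^{-L_\ell}L_\ell^{-2}$, so that $\alpha_\ell\sqrt{G/\ell}=\eps L_\ell^{-2}$. Every level $\ell\leq\ell^\circ$ satisfies $\ell\Delta^2\leq KGL_\ell$. This is clear for $\ell=1$, and otherwise it follows from $(\ell/2)\Delta^2\leq32c_{\ell/2}\leq KGL_\ell$. Therefore
\begin{equation}
\Delta\alpha_\ell\leq K\eps L_\ell^{-3/2}\qquad(\ell\leq\ell^\circ).\label{alpha}
\end{equation}
The values $L_\ell\geq2$ are spaced by $(\log2)/2$. Hence the sums over all levels of $L_\ell^{-3/2}$ and of $B_\ell^{1/2}\exp(-L_\ell^{1/3})$ are bounded by absolute constants. Note also that $\eps\leq r/u^2$.

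For (a), write $\ell=\ell^\circ$. By (F2), $P(\mathcal E^c)\leq2B_\ell e^{-\ell\Delta^2/32}$. If $\ell\Delta^2>32c_\ell$, this is at most $2\alpha_\ell$, and (\ref{alpha}) applies. If $\ell=\ell^*$, then (\ref{par}) and $\Delta\geq8r/u$ give
\[
\Delta P(\mathcal E^c)\leq4u^4\Delta\exp\{-u^4\Delta^2/(32r^2)\}\leq32ru^3e^{-2u^2}\leq Kr/u^2.
\]

For (b), first suppose that $\ell B_\ell\leq\ell^*$. By (\ref{bias}), the number $m=p_{0,0}+b_{0,\ell^*}$ satisfies $p_{0,i}\leq m\leq p_{1,i}$ for all $i\leq\ell^*$. Lemma \ref{lem:tail}(i) bounds the probability of favoring 0 at level $\ell$ by $\alpha_\ell$, and (\ref{alpha}) applies. Next suppose that $\ell B_\ell>\ell^*$. The expectation of $\bar Y^{k^*}_{1,1}-\bar Y^{k^*}_{0,1}$ is at least $\Delta$. By the first condition in (\ref{favor}) and (F2), $\Delta$ times the probability of favoring 0 is at most
\[
\Delta\exp(-\ell\Delta^2-L_\ell^{1/3})\leq\ell^{-1/2}\exp(-L_\ell^{1/3})\leq\frac r{u^2}B_\ell^{1/2}\exp(-L_\ell^{1/3}).
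\]
Both bounds sum over levels to at most $Kr/u^2$.

For (c), Lemma \ref{lem:tail}(ii) and a union bound over candidates give probability at most $\alpha_\ell$ at each level, and (\ref{alpha}) applies again.

For (d), condition on the outcomes. By Lemma \ref{lem:tail}(ii), the first condition in (\ref{favor}), and (F2), the probability at level $\ell$ is at most $\min\{\alpha_\ell,Me^{-z^2}\}$, where $z=\sqrt\ell\Delta/2$. Let $z_0^2=\log(M/\alpha_\ell)$, so that $2\leq z_0^2\leq2GL_\ell$. Since $ze^{-z^2}$ decreases for $z\geq z_0$,
\[
\Delta\min\{\alpha_\ell,Me^{-z^2}\}\leq2z_0\alpha_\ell/\sqrt\ell\leq K\eps L_\ell^{-3/2}.
\]
Summing over levels completes the proof of (\ref{goal2}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By (F1), $I_0(t)\geq Nt^2$. If $\eps'\geq\sqrt{G/N}$ and $t=z\eps'$ with $z>1$, then $I_0(t)\geq Gz^2>\log(Mz)$. Hence $\rho_{\eps'}(0)=\eps'$, and Theorem \ref{thm:upper} gives $\oR(\hat\delta_{\eps'},0)\leq K_0\eps'$ for an absolute constant $K_0\geq1$. Taking $\eps'=\eps/K_0$ shows that $\hat\delta_{\eps'}\in\mathcal D_\eps$. The first inequality of the corollary is Theorem \ref{thm:lower}.

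For the last one, let $r=\max\{\rho_\eps(\omega),e^2\eps\}$ and $H=\log(Mr/\eps)\geq2$. Suppose that $\rho_{\eps'}(\omega)=zr$ with $z>1$. Lemma \ref{lem:I}(i) and (\ref{rho}) give
\[
zH\leq I_\omega(zr)\leq H+\log K_0+\log z,
\]
so $z-1\leq(\log K_0)/(H-1)$. In all cases, then, $\rho_{\eps'}(\omega)\leq\{1+K/\Lambda_\eps(\omega)\}\rho_\eps(\omega)$. Since $\Lambda_{\eps'}(\omega)\geq\Lambda_\eps(\omega)$, Theorem \ref{thm:upper} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
Give the smaller arm the constant mean $1/2\pm1/(7\sqrt N)$ and the other arm the mean $1/2$. The divergence between these two states is at most $20/49$, so $V(0)\geq1/(28\sqrt N)$ by (F1). Comparing the means of $N$ units from each arm gives $V(0)\leq\sup_sse^{-Ns^2}\leq N^{-1/2}$. Because $V(0)\leq V(\omega)$, the choice $\eps=N^{-1/2}$ qualifies when $0\in\Omega$.

Fix $\omega\in\Omega$, and abbreviate $\rho=\rho_\eps(\omega)$, $\Lambda=\Lambda_\eps(\omega)$, and $a=\rho/V(\omega)$. We claim that
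\begin{equation}
a\leq30\sqrt\Lambda.\label{aL}
\end{equation}
This is immediate if $\rho=\eps$. Otherwise take $(x,y,m)$ with $x+y=\rho$ and $J(x,y,m)\leq\Lambda$. Let $v_{1,i}=(x-b_{1,i})_+$ and $v_{0,i}=-(y-b_{0,i})_+$. By (F1), the sum of $v_{d,i}^2$ over the sample is at most $\Lambda/2$. The parameters $1/2\pm v_{d,i}/(5\sqrt\Lambda)$ lie in $\mathcal P(\omega)$, have entries in $[0.3,0.7]$, and have divergence at most $2/5$. Thus $V(\omega)\geq\rho/(20\sqrt\Lambda)$, proving (\ref{aL}).

The bounds on $A^\circ$ follow from $\rho\geq\eps\geq\inf_\Omega V\geq1/(28\sqrt N)$ and (\ref{aL}). Theorem \ref{thm:upper} and (\ref{aL}) give $\oR(\hat\delta_\eps,\omega)/V(\omega)\leq a+Ka^{2/3}$, which is the upper bound.

For the lower bound, we may assume that $A^\circ$ exceeds a large absolute constant, and we need only consider rules with $\sup_\Omega\oR(\delta,\omega)/V(\omega)\leq A^\circ$. Such a rule has $\oR(\delta,0)\leq A^\circ\inf_\Omega V\leq A^\circ\eps$. Choose $\omega$ with $a\geq A^\circ-1$. By (\ref{aL}), $\Lambda\geq A^\circ$, so Theorem \ref{thm:lower} applies. Using (\ref{aL}) again, we obtain $\oR(\delta,\omega)/V(\omega)\geq a-Ka^{1/2}$.
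\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
(i) Suppose that the only candidate has direction $d$. If it never strongly favors $d$, then $\bar Y_d>\bar Y_{1-d}$ by (\ref{auto}), so the default is $d$. The rule therefore follows the direction if there is one, and the default otherwise. Raising a treated outcome or lowering a control outcome can only enlarge the set of levels that favor 1, shrink the set that favor 0, and raise the default. Hence the rule is monotone.

(ii) Let $t=(C^2/n)^{1/4}/4$ and $f(z)=\max\{t-C|z|,-t\}$. Take $n$ so large that $t\leq1/4$ and $tn_1\geq C$. Consider two states in which all control means equal $1/2$. In the first, $k^*=1$ and the treated mean function is $1/2+f$. In the second, $k^*=2$ and it is $1/2-f$. Their effects are $t$ and $-t$. Denote their laws by $P$ and $P'$.

Let $P''$ give each unit, conditionally on the permutations, the larger of its two success probabilities. Monotonicity implies $E_P[\delta]\leq E_{P''}[\delta]$. The probabilities under $P''$ and $P'$ differ by at most $2t$, and only at treated units whose first two covariates both have absolute value below $2t/C$. At most $3tn_1/C$ grid points have absolute value below $2t/C$, so the expected number of such units is at most $9t^2n_1/C^2$. By (F1), the divergence of $P''$ from $P'$ is at most
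\[
\frac{9t^2n_1}{C^2}\cdot\frac{4t^2}{3/16}=\frac{96nt^4}{C^2}<\frac12.
\]
Thus $E_P[\delta]\leq E_{P'}[\delta]+1/2$, and the regret under $P$ or $P'$ is at least $t/4$.
\end{proof}

\begin{Lemma}\label{lem:I}
(i) The function $I_\omega(t)/t$ is nondecreasing on $(0,1]$.

(ii) Let $x,y\geq0$, $x+y=t<1$, and $y\leq m_0\leq m_1\leq1-x$. For every integer $\ell\geq1$,
\[
\sum_{i=\ell}^{n_1}\phi\big((x-b_{1,i})_+,m_1\big)+\sum_{i=\ell}^{n_0}\phi\big(-(y-b_{0,i})_+,m_0\big)\ \geq\ I_\omega(t)-\frac{4\ell t^2}{1-t}.
\]
\end{Lemma}

\begin{proof}
(i) For $\lambda\in[0,1]$ and $b\geq0$, we have $(\lambda x-b)_+\leq\lambda(x-b)_+$. The function $\phi(\cdot,m)$ is convex, nonnegative, and zero at zero. Hence $J(\lambda x,\lambda y,m)\leq\lambda J(x,y,m)$.

(ii) For $0<v\leq t$ and $0<m<1-v$,
\[
\frac{\partial\phi(v,m)}{\partial m}=\int_m^{m+v}\left\{\frac1{s(1-s)}-\frac1{m(1-m)}\right\}ds.
\]
So, on its domain, $\phi(v,m)$ is nonincreasing for $m\leq(1-t)/2$ and nondecreasing for $m\geq1/2$. Likewise, $\phi(-v,m)=\phi(v,1-m)$ is nonincreasing for $m\leq1/2$ and nondecreasing for $m\geq(1+t)/2$.

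First move both $m_0$ and $m_1$ to the point of $[m_0,m_1]$ nearest to $1/2$. Then move this common value to the nearest point $m$ of $[(1-t)/2,(1+t)/2]$. Neither move increases any summand, and $y\leq m\leq1-x$. Since $m(1-m)\geq(1-t)/4$, the terms of $J(x,y,m)$ with $i<\ell$ total at most $4\ell(x^2+y^2)/(1-t)$ by (F1). Finally, $J(x,y,m)\geq I_\omega(t)$.
\end{proof}

\begin{Lemma}\label{lem:tail}
Let $\ell$ be a level and $\alpha_\ell=e^{-L_\ell}L_\ell^{-2}$.

(i) If $p_{d,i}\leq m$ and $p_{1-d,i}\geq m$ for all indices used at level $\ell$, then $P(F^{k^*}_{d,\ell}(m,m)>c_\ell)\leq\alpha_\ell/M$.

(ii) If $k\neq k^*$, then, conditionally on the outcomes of all units, $P(F^k_{d,\ell}(\bar Y_d,\bar Y_{1-d})>c_\ell)\leq\alpha_\ell/M$.
\end{Lemma}

\begin{proof}
In (ii), the two vectors $(Y^k_{1,i})_i$ and $(Y^k_{0,i})_i$ are conditionally independent uniform permutations of lists with means $\bar Y_1$ and $\bar Y_0$. In both cases, the statistic $F$ is a sum of at most $2B_\ell$ nonnegative block terms $W$, and (F2) gives $P(W>s)\leq e^{-s}$ for $s\geq0$. With $\theta=1-1/L_\ell$, we thus have $E[e^{\theta W}]\leq L_\ell$. In (i), the terms are independent. In (ii), the terms within an arm are monotone in the same direction, so (F3) applies. In both cases $E[e^{\theta F}]\leq L_\ell^{2B_\ell}$, and Markov's inequality gives the bound $L_\ell^{2B_\ell}e^{-\theta c_\ell}=\alpha_\ell/M$.
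\end{proof}

\section*{Appendix 2: Derivation of (\ref{holder})}

The two arms have the same list. By (F1) and convexity, $J(x,y,m)\geq4\sum_i(t/2-b_{1,i})_+^2$ whenever $x+y=t$. The choice $(t/2,t/2,1/2)$ attains this bound up to a factor $1+O(t^2)$. If $t\to0$ and $nt^\gamma\to\infty$, a Riemann sum approximation gives
\[
I_\omega(t)\ \sim\ n\int_{\mathbb R}\left(t/2-C|z|^\beta\right)_+^2dz\ =\ \frac{nt^{\gamma+2}}{(2C)^\gamma(\gamma+1)(\gamma+2)}.
\]
Let $r_n$ be the right side of (\ref{holder}), and let $H_n=\gamma(2\gamma+4)^{-1}\log n+\log M$. For fixed $a>0$, we obtain $I_\omega(ar_n)\sim a^{\gamma+2}H_n$ and $\log(Mar_n/\eps)\sim H_n$. For large $n$, the inequality in (\ref{rho}) therefore holds at $t=ar_n$ if $a<1$, and fails there if $a>1$. In the latter case it also fails at every larger $t$, because $I_\omega(t)/t$ is nondecreasing and $\log(Mt/\eps)/t$ is decreasing in that range. Hence $\rho_\eps(\omega)\sim r_n$.

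\end{document}
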